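# Ranking without Identification: The Acquisition Time of Cluster-Based M2M Access over the Gaussian Channel with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cluster-based access scheme of Chang, Jung, Zhou and Stańczak for *machine-to-machine* (M2M) networks, the *base station* (BS) must learn how many devices are active in each cluster. Each active device must learn its rank among the active members of its cluster. We determine the minimum acquisition time for this task on the Gaussian multiple-access channel with equalized gains, average power $P$ and error-free feedback from the BS. Suppose that at most $K_B$ of $L$ clusters of size $d$ are active, each with at most $K_I\ge2$ active devices, and let $K=K_BK_I$. If $K\to\infty$, $d/K_I\to\infty$, $\log(Ld)=K^{o(1)}$ and $\log(1+KP)=\Theta(\log K)$, then for every fixed error probability in $(0,1)$ the minimum number of uplink slots is
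$$(1+o(1))\,\frac{K_B\log(L/K_B)+K_B(K_I-1)\log\log(d/K_I)}{\frac12\log(1+KP)}.$$
A rank therefore costs exponentially fewer bits than an identity. For a single cluster of size $K^\alpha$, with $\alpha>1$ and $P$ fixed, we also show that the optimal time with a fixed number $r$ of rounds is $K(\log K)^{1/r-1+o(1)}$. In that setting, two rounds already need fewer slots than there are active devices.

## I. Introduction

An M2M network serves a large population of devices, few of which have data at any given time. Chang, Jung, Zhou and Stańczak [1] proposed to partition the devices into clusters and to order each cluster in advance, for example by service priority. Access then consists of two steps:

- (i) The BS finds the number of active devices in each cluster and reserves that many resource blocks.
- (ii) Each active device finds its rank among the active members of its cluster and uses the block with that number.

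The resulting schedule has no collisions or idle blocks, and it respects the priorities. In [1], the ranks are obtained by recovering the activation pattern inside each cluster with *compressed sensing* (CS). The stated acquisition time is $\mathcal O(\max\{K_B\log N,K_BK_I\log d\})$, where $N=Ld$.

The allocation itself uses only the counts and the ranks. It never uses the identities of the active devices, which carry about $\log(d/K_I)$ bits each. We ask how long steps (i) and (ii) take when identification is not required.

### A. Main Contribution

The model is defined in Section IV. Throughout, let
$$K=K_BK_I,\qquad n=\log\frac d{K_I},\qquad C=\tfrac12\log(1+KP),$$
$$H=K_B\log\frac L{K_B}+K_B(K_I-1)\log n .$$
Let $M^*(\varepsilon)$ be the least number of uplink slots in which all counts and ranks can be acquired with error probability at most $\varepsilon$, for every activation pattern.

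**Theorem 1.** *Suppose that $1\le K_B\le L$, $K_I\ge2$, and*
$$K\to\infty,\qquad d/K_I\to\infty,\qquad \log N=K^{o(1)},\qquad C=\Theta(\log K).\tag{1}$$
*Then, for every fixed $\varepsilon\in(0,1)$,*
$$M^*(\varepsilon)=(1+o(1))\,H/C.$$
*The upper bound is attained with vanishing error probability, using $\mathcal O(\log^7N)$ broadcasts from the BS with $(1+o(1))H$ bits in total. The lower bound holds even if every channel output is fed back exactly.*

The last two conditions in (1) hold, for instance, when $N$ is polynomial in $K$ and $P$ is fixed.

The second result quantifies the interaction that is needed. Let $M_r^*(\varepsilon)$ be the minimum over schemes with $r$ rounds.

**Theorem 2.** *Suppose that $L=K_B=1$ and $N=\lfloor K^\alpha\rfloor$, where $\alpha>1$, $P>0$, $r\ge1$ and $\varepsilon\in(0,1)$ are fixed. Then, as $K\to\infty$,*
$$\Omega\big(K(\log K)^{1/r-1}\big)\le M_r^*(\varepsilon)\le\mathcal O\big(K(\log K)^{1/r-1}\log\log K\big).$$
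*For $r=1$, the factor $\log\log K$ can be omitted.*

In the setting of Theorem 2, the acquisition times compare as follows.

| Task | Uplink slots |
|---|---|
| Identification ([2], for independent activity) | $(2(\alpha-1)+o(1))K$ |
| Ranking in one round | $\Theta(K)$ |
| Ranking in $r$ rounds | $K(\log K)^{1/r-1+o(1)}$ |
| Ranking with unrestricted rounds | $(2+o(1))K\log\log K/\log K$ |

Feedback does not lower the first entry (Remark 1). The leading term of the last entry does not depend on $\alpha$.

### B. Organization of the Paper

Section II reviews earlier work and states the results that we use. Section III outlines the scheme, and Section IV defines the model. Section V specifies the algorithms, Section VI proves both theorems, and Section VII concludes.

### C. Notational Remarks

We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm and $[m]=\{1,\dots,m\}$. The number of nonzero entries of $v$ is $\|v\|_0$, and $\mathbf 1[\cdot]$ is an indicator. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over activation patterns. We use the Chernoff bound in the form $\mathbb P(X\ge R)\le2^{-R}$ for $R\ge6\mathbb E[X]$, where $X$ is a sum of independent variables in $[0,1]$.

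## II. Background

### A. Tries and Monotone Hashing

The prefixes of a set of binary strings form a tree, called its trie. The shape of the trie and the depths of its branching nodes suffice for each string to find its rank. The bits along non-branching paths are not needed. This observation underlies PATRICIA tries [3] and monotone minimal perfect hashing [4], [5]. In those works, a single encoder knows the whole set. Here nobody knows it, and the structure must be built over a noisy channel.

### B. The Greater-Than Problem

Two parties can compare two $q$-bit numbers with $\Theta(\log q)$ bits of randomized communication [6], [7]. The protocols search over hashed prefixes, and they have bounded-round versions [8]. We use three known results.

- **Fact 1** (Hilbert's inequality, see [9]). For $f,g\in\mathbb C^D$,
$$\Big|\sum_{u\ne v}\frac{f(u)g(v)}{u-v}\Big|\le\pi\|f\|_2\|g\|_2.$$
- **Fact 2** [10]. A public-coin protocol with $r$ messages that compares two $q$-bit numbers with error at most $1/3$ uses $\Omega(q^{1/r}/r^2)$ bits.
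- **Fact 3** [11]. There is a constant $c>0$ with the following property. If a problem needs $R$ bits with $r$ messages, public coins and error $1/3$, then solving $k$ copies with $r$ messages and success probability at least $2^{-ck/r^2}$ needs $\Omega(\frac kr(R-\mathcal O(r^2)))$ bits.

In Facts 2 and 3, the receiver of the last message gives the answer.

### C. Related Works

Chen, Chen and Guo [2] determined the cost of identification on the Gaussian many-access channel. Hierarchical CS [12] and multi-stage detection [13] also recover the identities. Kang and Yu [14] showed that, once the BS knows the identities, about $\log e$ feedback bits per device suffice for a collision-free schedule in an arbitrary order. Zhang, Combes and Yang [15] study error exponents for assigning distinct roles to a fixed number of anonymous users. Adaptive CS also has a doubly logarithmic bound [16], but it counts linear measurements that are not subject to a power constraint. We know of no earlier characterization of the uplink time needed to acquire a prescribed order.

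Several of our ingredients have earlier sources.

- Splitting many groups at once and compressing their multiplicities goes back to Pippenger [17] and to Ruszinkó and Vanroose [18], for random arrivals.
- Decoding a sum without its summands is due to Körner and Marton [19], and to Nazer and Gastpar [20] over channels.
- The use of Hilbert's inequality for a single comparison is due to Srinivasan and Yehudayoff [21].
- Lemma 4 is a dependence-balance argument in the sense of [22], [23].
- Lemma 5 follows an idea of Sherstov [24].

The scheme adds a cancellation rule that makes non-branching paths almost free for worst-case identities. The converse nests Hilbert distributions so that almost every device contributes a comparison. It then applies the resulting bound directly to the Gaussian likelihood. This step is needed because, unlike a blackboard transcript, a superposition of signals has a likelihood that does not factor over the devices.

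## III. Proposed Scheme Description

A *group* is the set of active devices of one cluster that share a given prefix of their identities. The scheme for Theorem 1 has four phases, of which the second and third alternate.

- **Phase 1: Counting.** The BS learns the number of active devices in each cluster.
- **Phase 2: Election.** Each new group of size $s\ge2$ elects a random leader.
- **Phase 3: Splitting.** The group adds up its next identity bits, with weight $-(s-1)$ on the leader and weight $1$ on the others. The sum is zero if all the bits agree, whatever their value. Otherwise it reveals the sizes of the two subgroups.
- **Phase 4: Resource Access.** When all groups are singletons, their order gives the ranks.

Phase 3 produces at most about $Kn$ sums, of which at most $K_B(K_I-1)$ are nonzero. Locating the nonzero sums costs about $\log n$ bits each, which gives the second term of $H$.

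## IV. System Model

### A. Transmitter Side

There are $L$ ordered clusters of $d$ devices each. The *identity* of a device is its position in its cluster, written in binary with the most significant bit first. The active set $\mathcal S$ meets at most $K_B$ clusters, in at most $K_I$ devices each. All parties know the parameters and share a random seed that is independent of $\mathcal S$. Private coins can be regarded as part of the seed.

In slot $t\in[M]$, an active device $x$ sends $X_{x,t}\in\mathbb R$. We require $\sum_tX_{x,t}^2\le MP$ in every realization. Inactive devices are silent.

### B. Receiver Side

As in [1], the channels to the BS are equalized at the transmitters. The BS receives
$$Y_t=\sum_{x\in\mathcal S}X_{x,t}+Z_t,$$
where the $Z_t$ are independent standard Gaussian variables.

The input $X_{x,t}$ may depend on $x$, the seed and $Y^{t-1}=(Y_1,\dots,Y_{t-1})$. This covers any error-free feedback from the BS. It does not cover separate device-to-device observations, which [1] uses and our schemes do not need. Downlink transmissions are not counted in $M$.

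In an *$r$-round scheme*, the slots form $r$ frames of prescribed lengths. The inputs in a frame depend on channel outputs from earlier frames only.

### C. Problem Formulation

After slot $M$, the BS declares the number of active devices in every cluster. Each active device $x$ declares its rank among the active devices of its cluster, as a function of $x$, the seed and $Y^M$. An error occurs if any declaration is wrong. The error probability must be at most $\varepsilon$ for every admissible $\mathcal S$.

## V. Algorithm Design

### A. Random Signature Model

In a *query*, each active device holds a vector $v_x\in\mathbb Z^u$, and the BS wants $v=\sum_xv_x$. For each slot $t$ of the query, the seed provides a fresh vector $\theta_t$, uniform on $[0,1)^u$. Device $x$ sends $A$ times the fractional part of $\langle\theta_t,v_x\rangle$. In particular, it is silent if $v_x=0$.

A candidate $v'$ *passes* slot $t$ if $Y_t/A-\langle\theta_t,v'\rangle$ is within $(\log N)/A$ of an integer. Put
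$$\kappa=\log\frac A{2\log N}.$$

A *length function* is a map $\operatorname{len}:\mathbb Z^u\to[0,\infty]$ with $\sum_v2^{-\operatorname{len}(v)}\le1$. Given such a function, let
$$t(v')=\big\lceil(\operatorname{len}(v')+2\log N)/\kappa\big\rceil .$$
The BS stops the query at the first $t$ for which some candidate with $t(v')=t$ has passed all $t$ slots. It broadcasts that candidate with a prefix code of length $\lceil\operatorname{len}(v')\rceil$.

For Theorem 1, we take
$$A^2=\frac{HP}{C\log^8N},\qquad G=\lceil\log^4N\rceil,$$
and
$$\operatorname{len}(v)=\log(u+1)+\log\binom u{\|v\|_0}+\sum_{j:\,v_j\ne0}(2+2\log|v_j|).\tag{2}$$
This is a length function because $\sum_{c\in\mathbb Z\setminus\{0\}}1/(4c^2)<1$.

### B. Block Support Recovery at BS

The seed assigns each cluster independently and uniformly to one of $\lceil K_B/G\rceil$ batches. Each batch is one query, with a coordinate for each of its clusters. An active device contributes $1$ in the coordinate of its cluster. The answers are the required counts.

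### C. Rank Acquisition at Devices

All parties keep the ordered list of the current groups and their sizes. Each device also knows its own group. In one *step*, the groups concerned are divided into as few batches of at most $G$ groups as possible. Each batch is one query, with a coordinate for each group.

The queries of a step run in parallel. A frame contains one slot for each unfinished query, and the BS answers with one stop bit per slot.

**Algorithm 1.** Start with one group for each active cluster. For $j=1,\dots,\lceil\log d\rceil$:

1. *Election.* In every leaderless group of size $s\ge2$, each member volunteers independently with probability $1/s$. One step counts the volunteers in these groups. A sole volunteer becomes the leader. Repeat until all these groups have leaders.
2. *Weighted sum.* Let $x_j$ be bit $j$ of the identity of $x$. For every group of size $s\ge2$, one step computes $V=\sum_xw_xx_j$ over the group. Here $w_x=-(s-1)$ for the leader and $w_x=1$ otherwise.
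3. *Update.* If $V=0$, keep the group and its leader. Otherwise replace it by two leaderless groups, the one with bit $0$ first. If $V>0$, the group with bit $1$ has size $V$. If $V<0$, the group with bit $0$ has size $-V$.

Finally, each device declares the position of its singleton group within its cluster.

### D. Rank Acquisition in a Fixed Number of Rounds

Consider the setting of Theorem 2. Each round computes one sum vector that is divided into *components*, using Lemma 6 below. The BS then broadcasts the result. A device *submits* an item to a component by contributing the unit vector indexed by that item. The BS thus learns the multiset of submitted items.

Let $b=\lceil(\log N)^{1/r}\rceil$, and pad the identities to $\nu=b^r=\Theta(\log K)$ bits. For $r=1$, every active device submits its identity to a random one of $K$ components. Now let $r\ge2$.

An *$i$-block* is one of the $b^i$ consecutive intervals of $\nu/b^i$ bit positions. Let $x^{(j)}$ be the prefix of $x$ formed by its first $j$ $1$-blocks. Put $Q=\nu^8$. The seed provides independent uniform *tags* $\tau(x)\in[Q]$ for identities, and independent uniform hashes $g(\cdot)\in[Q]$ and $h(\cdot)\in[KQ]$ for prefixes.

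The *digest* of $x$ on an $(r-1)$-block consists of its $b$ bits in that block. For $i<r-1$, its digest on an $i$-block lists the $g$-values of the $b$ prefixes of $x$ that end with the $(i+1)$-blocks inside it. Every digest has $\mathcal O(b\log\nu)$ bits.

**Round 1.** Each active device is *sampled* independently with probability $1/\nu$. A sampled device submits its identity to a random one of $K$ components.

In addition, every active $x$ submits $(j,h(x^{(j)}),\tau(x))$ for each $j\in[b]$. For each $j$, these items are divided into $K$ components, each covering $Q$ values of $h$. Let $T_j(x)$ be the multiset of tags received together with $(j,h(x^{(j)}))$.

The *cell* of an unsampled $x$ is its shortest prefix that is not a prefix of a sampled identity. A sampled identity is its own cell. The cells correspond to disjoint, publicly known intervals of identities, so it remains to count and rank within each cell. Later rounds have one component per cell.

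Let $j_0$ index the $1$-block in which the cell of $x$ ends, with $j_0=1$ for the empty prefix. Put
$$W(x)=\{j_0\}\cup\{j>j_0:T_{j-1}(x)\ne T_j(x)\}.$$
The *record* of $x$ consists of $\tau(x)$, $W(x)$ and the digests of $x$ on the $1$-blocks in $W(x)$.

**Rounds $2,\dots,r$ when $r\ge3$.**

- In round 2, each device submits its record. A cell is *marked* if two of its records have the same tag, or have no common block with different digests. In an unmarked cell, each pair of devices receives a *window*. This is the first $2$-block at whose end both reported a $g$-value and the values differ.
- In round $i$, for $3\le i<r$, the two devices of each such pair submit their digests on its window, labeled by their tags. The new window is the first $i$-block in it at whose end the $g$-values differ.
- In round $r$, devices in marked cells submit their identities. In unmarked cells, each pair again submits its digests. Both devices also contribute a *check term*: the unit vector indexed by the pair and by the device's own prefix before the window. Its sign is $+$ for the larger tag and $-$ for the smaller tag.

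**Round 2 when $r=2$.** A *subcell* consists of the devices of a cell with the same $x^{(j_0)}$. They all see the same $T_{j_0}(x)$. If this multiset has a repeated tag, they submit their identities.

Otherwise, for each $\tau'\in T_{j_0}(x)\setminus\{\tau(x)\}$, let $j(x,\tau')$ be the largest $j$ with $\tau'\in T_j(x)$. Device $x$ submits its record together with these numbers. For each such $\tau'$, it also contributes a check term, signed as above and indexed by $\{\tau(x),\tau'\}$ and $x^{(j(x,\tau'))}$.

## VI. Theoretical Performance Analysis

Subsections A to C assume (1). Subsections D and E assume the setting of Theorem 2.

### A. Sufficient Acquisition Time

**Lemma 1.** *Suppose that $\kappa>0$. A fixed candidate $v'\ne v$ passes $t$ slots with probability $2^{-\kappa t}$. Outside an event of probability at most $N^{-2}$, either some noise sample of the query exceeds $\log N$ in magnitude, or the query returns $v$ after $t(v)$ slots.*

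*Proof.* Modulo $1$,
$$Y_t/A-\langle\theta_t,v'\rangle\equiv\langle\theta_t,v-v'\rangle+Z_t/A.$$
Hence $v$ passes whenever $|Z_t|\le\log N$. For $v'\ne v$, the right-hand sides are independent and uniform modulo $1$, since $v-v'$ is a nonzero integer vector. This proves the first claim. The probability that any false candidate passes its first $t(v')$ slots is at most $\sum_{v'}2^{-\operatorname{len}(v')}N^{-2}\le N^{-2}$. ∎

**Lemma 2.** *Suppose that all queries in Sections V-B and V-C are answered correctly. Then all counts and ranks are correct. Moreover, w.h.p. there are $\mathcal O(\log^2N)$ steps, each answer has length $\mathcal O(G\log N)$, and the lengths sum to at most $(1+o(1))H$.*

*Proof.* If the leader has bit $0$, then $V$ is the number of ones in the group. If it has bit $1$, then $-V$ is the number of zeros. This proves correctness.

Let $k_0=K_B(K_I-1)\ge K/2$. There are at most $k_0$ splits, and hence at most $k_0$ elections. Note that $K=o(H)$ because $n\to\infty$.

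An election trial succeeds with probability $(1-1/s)^{s-1}\ge1/e$. Therefore w.h.p. no election needs more than $\lceil10\log N\rceil$ trials. This gives $\mathcal O(\log^2N)$ steps and
$$\mathcal O\big((K/G+1)\log^2N\big)=\mathcal O(K/\log^2N)\tag{3}$$
queries. By the Chernoff bound, w.h.p. no batch of Section V-B contains more than $6G$ active clusters. Every answer then has at most $6G$ nonzero entries, and so has length $\mathcal O(G\log N)$.

By (3), the first terms of (2) sum to $o(K)$. We bound the other terms in four parts. We use $2+2\log c\le2c$ for integers $c\ge1$, and $\prod_i\binom{u_i}{k_i}\le\binom{\sum u_i}{\sum k_i}$.

*Counts.* These cost at most $K_B\log(eL/K_B)+2K$.

*Elections.* Since $\log\binom uk\le u$, a trial with $c$ volunteers costs at most $1+2c$. This has mean $3$, so the expected total is at most $3ek_0$.

*Positions of splits.* At depth $j$, a cluster has at most $\min\{2^j,K_I\}$ groups. All splitting queries together therefore have at most $K(n+3)$ coordinates, of which at most $k_0$ are nonzero. Their binomial terms sum to at most
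$$k_0\log\frac{eK(n+3)}{k_0}=k_0\log n+\mathcal O(K).$$

*Values of splits.* Consider a split into sizes $s_1\le s_2$. The leader is uniform in the group, and $|V|$ is the size of the part that does not contain it. Hence
$$\mathbb E[\log|V|]=\log s_1+\frac{s_1}{s_1+s_2}\log\frac{s_2}{s_1}\le\log s_1+1.$$
The trie nodes that hold at least $2^i$ devices form a forest with at most $K/2^i$ leaves. Thus at most $K/2^i$ splits have $s_1\ge2^i$. Summing over $i\ge0$ gives $\sum\log s_1\le2K$, so the expected cost of all values is $\mathcal O(K)$.

By Markov's inequality, the elections and the values together cost at most $K\sqrt{\log n}=o(H)$ w.h.p. The other two parts cost at most $H+\mathcal O(K)$. ∎

### B. Necessary Acquisition Time

We first define a random active set. Let
$$m=\lceil\log n\rceil,\qquad D=\big\lfloor\lfloor d/K_I\rfloor^{1/m}\big\rfloor,\qquad\gamma=\frac\pi{2(\ln D-1)}.$$
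Then $\log(1/\gamma)=(1-o(1))\log n$. On pairs $u\ne v$ in $[D]$, define the distribution
$$\mu(u,v)=\frac1{\Lambda|u-v|},\qquad\Lambda=\sum_{u\ne v}\frac1{|u-v|}\ge2D(\ln D-1).$$

*Active clusters.* If $K_I\le\log N$, choose one cluster uniformly and independently from each of $K_B$ disjoint sets of $\lfloor L/K_B\rfloor$ clusters. Otherwise fix the $K_B$ active clusters. In both cases, the number $B$ of equally likely choices satisfies
$$\log B\ge K_B\log(L/K_B)-K.\tag{4}$$

*Active devices.* Write $K_I$ as a sum of $\lceil K_I/m\rceil$ integers in $[m]$. In each active cluster, reserve for each summand $m'$ its own interval of $D^m$ devices, called a *segment*. Label the segment lexicographically by $[D]^m$. Draw $(u_j,v_j)\sim\mu$ for $1\le j<m'$, and activate the $m'$ devices
$$x_j=(u_1,\dots,u_{j-1},v_j,1,\dots,1)\quad(j<m'),\qquad x_{m'}=(u_1,\dots,u_{m'-1},1,\dots,1).$$
All draws are independent.

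The construction has $K$ *roles*, each filled by one device. The number of pairs drawn is
$$k=K_B\big(K_I-\lceil K_I/m\rceil\big)\ge(1-1/m)K_B(K_I-1).\tag{5}$$
Let $\sigma\in\{\pm1\}^k$ list the signs of the differences $u_j-v_j$. Within a segment, the $j$th sign decides the order of $x_j$ relative to every $x_i$ with $i>j$. The ranks of the roles are therefore given by an injective function $\rho(\sigma)$.

**Lemma 3.** *Fix the active clusters. For each role $i$, let $f_i$ be a complex function of the device $x_i$ in that role, with $|f_i|\le1$. Then, for every $\Gamma\subseteq[k]$,*
$$\Big|\mathbb E\Big[\prod_{j\in\Gamma}\sigma_j\prod_if_i(x_i)\Big]\Big|\le\gamma^{|\Gamma|}.$$

*Proof.* We have $\mu(u,v)\operatorname{sgn}(u-v)=1/(\Lambda(u-v))$. Fact 1 gives
$$\big|\mathbb E_\mu[\operatorname{sgn}(u-v)f(u)g(v)]\big|\le\frac{\pi D}\Lambda\|f\|_\infty\|g\|_\infty\le\gamma\|f\|_\infty\|g\|_\infty.\tag{6}$$
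By independence, it suffices to treat one segment. Put $\Phi_{m'}(u_1,\dots,u_{m'-1})=f_{m'}(x_{m'})$. For $j<m'$, put
$$\Phi_j(u_1,\dots,u_{j-1})=\mathbb E_{(u_j,v_j)}\big[\sigma_j^{\mathbf 1[j\in\Gamma]}f_j(x_j)\,\Phi_{j+1}(u_1,\dots,u_j)\big].$$
When $u_1,\dots,u_{j-1}$ are fixed, $f_j(x_j)$ depends only on $v_j$, and $\Phi_{j+1}$ depends only on $u_j$. By (6),
$$\|\Phi_j\|_\infty\le\gamma^{\mathbf 1[j\in\Gamma]}\|\Phi_{j+1}\|_\infty.$$
The required expectation is $\Phi_1$. ∎

Feedback lets devices transmit coherently, so the received amplitude could a priori be of order $K\sqrt P$. The next lemma shows that its unpredictable part is not much larger than $\sqrt{KP}$. It applies to our active set. The independent parts are the clusters if $K_I\le\log N$, and the segments otherwise.

**Lemma 4.** *Fix the seed and a constant $\eta\in(0,1)$. Suppose that $\mathcal S$ is the union of independent random sets $\mathcal S_j$, which lie in disjoint parts of the network and have at most $\log N$ devices each. Then $I(\mathcal S;Y^M)\le(1+o(1))MC$ bits. Moreover, there is a set $\mathcal Y\subseteq\mathbb R^M$ with*
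$$\mathbb P(Y^M\in\mathcal Y)\ge1-\eta,\qquad\operatorname{vol}(\mathcal Y)\le2^{(1+o(1))MC}.$$

*Proof.* In this proof, information is measured in nats. Let $c_t=c_t(Y^{t-1})$ be the conditional median of $Y_t$, and put
$$a=\frac1M\sum_t\mathbb E|Y_t-c_t|.$$
A variable with mean absolute value $a'$ has differential entropy at most $\ln(2ea')$. Independence of the $\mathcal S_j$ and concavity of the logarithm give
$$\sum_jI(\mathcal S_j;Y^M)\le I(\mathcal S;Y^M)\le M\ln(2ea)-\tfrac M2\ln(2\pi e)\le M\ln(2a).\tag{7}$$

Let $U_{j,t}=\sum_{x\in\mathcal S_j}X_{x,t}$ and $R=KP\log N$. By Cauchy–Schwarz and the power constraint, $\sum_{j,t}U_{j,t}^2\le MR$.

Condition on $Y^{t-1}$. Then $\chi=\operatorname{sgn}(Y_t-c_t)$ is uniform on $\{\pm1\}$, so
$$\mathbb E|Y_t-c_t|=\mathbb E[\chi Y_t]\le1+\sum_j\mathbb E[\chi U_{j,t}].$$
Under this conditioning, $U_{j,t}$ is a function of $\mathcal S_j$. Pinsker's inequality gives
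$$\mathbb E\big[\mathbb E[\chi\mid\mathcal S_j]^2\big]\le2I(\mathcal S_j;\chi)\le2I(\mathcal S_j;Y_t).$$
Hence $\mathbb E[\chi U_{j,t}]\le\big(2\,\mathbb E[U_{j,t}^2]\,I(\mathcal S_j;Y_t)\big)^{1/2}$.

Now average over $Y^{t-1}$ and sum over $j$ and $t$. Cauchy–Schwarz, the chain rule and (7) yield
$$Ma\le M+\Big(2MR\sum_{j,t}I(\mathcal S_j;Y_t\mid Y^{t-1})\Big)^{1/2}\le M+M\sqrt{2R\ln(2a)}.$$
Thus $a\le2$ or $a^2/\ln(2a)\le8R$. In either case, (1) gives
$$\log a\le(\tfrac12+o(1))\log R=(1+o(1))C.$$
Together with (7), this proves the first claim.

Let $\mathcal Y=\{y:\sum_t|y_t-c_t(y^{t-1})|\le Ma/\eta\}$. It has probability at least $1-\eta$ by Markov's inequality. The triangular map $y\mapsto(y_t-c_t(y^{t-1}))_t$ preserves volume and takes $\mathcal Y$ to an $\ell_1$-ball. Therefore
$$\operatorname{vol}(\mathcal Y)=\frac{(2Ma/\eta)^M}{M!}\le(2ea/\eta)^M.\qquad∎$$

*Remark 1.* Fix the active clusters and draw one device uniformly from each of $K$ disjoint intervals of length $\lfloor d/K_I\rfloor$. Lemma 4 and Fano's inequality show that identification at the BS with vanishing error needs $(1-o(1))Kn/C$ slots, even with feedback.

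**Lemma 5.** *For fixed $\eta\in(0,1)$ and $k\ge2$, there are $\Delta=\mathcal O(\sqrt k)$ and a real function*
$$F(z)=\sum_{|\Gamma|\ge k-\Delta}\hat F(\Gamma)\prod_{j\in\Gamma}z_j$$
*on $\{\pm1\}^k$ such that $F(1,\dots,1)=1$, $|F|\le\eta$ elsewhere, and $\sum_\Gamma|\hat F(\Gamma)|\le2^{k/2}$.*

*Proof.* Let $\mathsf T_\Delta$ be the Chebyshev polynomial of degree $\Delta=\lceil\frac12\sqrt k\ln(2/\eta)\rceil$. Put
$$p(w)=\mathsf T_\Delta\Big(\frac{k+1-2w}{k-1}\Big)\Big/\,\mathsf T_\Delta\Big(\frac{k+1}{k-1}\Big).$$
The denominator is at least
$$\tfrac12\Big(\frac{\sqrt k+1}{\sqrt k-1}\Big)^\Delta\ge\tfrac12e^{2\Delta/\sqrt k}\ge1/\eta.$$
Thus $p(0)=1$ and $|p|\le\eta$ on $[1,k]$. Take
$$F(z)=p\Big(\sum_j\frac{1-z_j}2\Big)\prod_jz_j.$$
The first factor has degree at most $\Delta$. Multiplication by $\prod_jz_j$ replaces each of its multilinear monomials by the complementary one. The last claim follows from $|F|\le1$, Parseval's identity and Cauchy–Schwarz. ∎

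### C. Proof of Theorem 1

*Upper bound.* Fix $\delta>0$ and let $M=\lceil(1+\delta)H/C\rceil$. Run the scheme of Sections V-A to V-C. It is cut off if it would exceed its slot or feedback budget, and a device falls silent if it would exceed its energy budget.

By (1), $H/C=K^{1+o(1)}$, so $\kappa=(1+o(1))C$. W.h.p. all $M$ noise samples have magnitude at most $\log N$. By Lemma 1 and (3), the execution then agrees w.h.p. with the error-free execution of Lemma 2, as long as no budget is exceeded.

It remains to check the budgets for that execution. Its number of slots is at most
$$\frac{(1+o(1))H}\kappa+\mathcal O\Big(\frac K{\log^2N}\Big)\Big(1+\frac{2\log N}\kappa\Big)=(1+o(1))\frac HC\le M.$$
Each step takes $\mathcal O(G\log N)$ frames, so there are $\mathcal O(\log^7N)$ frames and broadcasts. A device transmits at most once per frame. Its energy is therefore $\mathcal O(A^2\log^7N)=o(MP)$. The feedback consists of $(1+o(1))H$ bits for the answers and at most $M=o(H)$ stop bits. Since $\delta$ is arbitrary, the upper bound follows.

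*Lower bound.* Draw $\mathcal S$ as in Section VI-B, and fix a seed for which the average error is at most $\varepsilon$. Let $\eta=(1-\varepsilon)/3$. Take $\mathcal Y$ from Lemma 4 and $F$ from Lemma 5.

Write $\hat\rho(x,y)$ for the rank that device $x$ declares when $Y^M=y$. Let $E(\mathcal S,y)$ be the indicator that the BS declares the correct set of active clusters. Define
$$\Psi(\mathcal S,y)=E(\mathcal S,y)\sum_{\sigma'\in\{\pm1\}^k}F(\sigma_1\sigma'_1,\dots,\sigma_k\sigma'_k)\prod_{i}\mathbf 1\big[\hat\rho(x_i,y)=\rho_i(\sigma')\big].$$
Since $\rho$ is injective, at most one $\sigma'$ contributes. Hence $\Psi\ge-\eta$ always, and $\Psi=1$ when the scheme succeeds. It follows that
$$\mathbb E\big[\Psi(\mathcal S,Y^M)\,\mathbf 1[Y^M\in\mathcal Y]\big]\ge(1-\varepsilon-\eta)-\eta=\eta.\tag{8}$$

Now fix $y\in\mathbb R^M$. The input sequence $X_x(y)\in\mathbb R^M$ of a device along $y$ then depends on $x$ alone. Let $\xi$ be a standard Gaussian vector in $\mathbb R^M$. The output density can be written as
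$$p(y\mid\mathcal S)=\frac{e^{-\|y-\sum_{x\in\mathcal S}X_x(y)\|_2^2/2}}{(2\pi)^{M/2}}=(2\pi)^{-M/2}\,\mathbb E_\xi\Big[e^{\mathrm i\langle\xi,y\rangle}\prod_{x\in\mathcal S}e^{-\mathrm i\langle\xi,X_x(y)\rangle}\Big].\tag{9}$$

Insert (9) and the expansion of $F$ into $\mathbb E_{\mathcal S}[\Psi(\mathcal S,y)\,p(y\mid\mathcal S)]$. The factor $E(\mathcal S,y)$ retains at most one of the $B$ choices of active clusters. For that choice, and for fixed $\xi$, $\sigma'$ and $\Gamma$, apply Lemma 3 with
$$f_i(x)=\mathbf 1[\hat\rho(x,y)=\rho_i(\sigma')]\,e^{-\mathrm i\langle\xi,X_x(y)\rangle}.$$
For large $K$ we have $\gamma\le1$. Summing over $\sigma'$ and $\Gamma$ therefore gives
$$\big|\mathbb E_{\mathcal S}[\Psi(\mathcal S,y)\,p(y\mid\mathcal S)]\big|\le B^{-1}\,2^{3k/2}\,\gamma^{k-\Delta}.$$

Integrate over $\mathcal Y$ and compare with (8):
$$\eta\le2^{(1+o(1))MC}\,B^{-1}\,2^{3k/2}\,\gamma^{k-\Delta}.$$
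Taking logarithms and using (4), (5), $\Delta=o(k)$ and $K=o(H)$, we obtain
$$(1+o(1))MC\ge\log B+(k-\Delta)\log\frac1\gamma-\mathcal O(K)\ge(1-o(1))H.\qquad∎$$

### D. Fixed Number of Rounds

**Lemma 6.** *Suppose that a sum vector is divided into components, each with a known length function, and that each device contributes to at most $b+1$ components. Suppose also that each true component has length at most $(\log K)^{\mathcal O(1)}$, and that these lengths sum to at most a known $H'\in[K,K^2]$. Then one round of $\mathcal O(H'/\log K)$ slots with average power $P$ recovers the vector w.h.p.*

*Proof.* Assign the components independently and uniformly to $J=\lceil\sqrt K\rceil$ batches. By the Chernoff bound, w.h.p. every batch has total length at most $6H'/J$.

Use the signatures of Section V-A with $A^2=PJ/(b+1)$, so that $\kappa=\Theta(\log K)$. Give each batch $\lceil(6H'/J+2\log N)/\kappa\rceil$ slots. A device transmits in at most $b+1$ of the $J$ batches, so the power constraint holds.

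For each batch, the BS outputs a candidate of total length at most $6H'/J$ that passes all slots. There are at most $2^{6H'/J}$ candidates of this length. By Lemma 1, the probability that a false one passes in any batch is at most $JN^{-2}$. W.h.p. all the true ones pass. ∎

**Lemma 7.** *If all sums in Section V-D are recovered, then the count and all ranks are determined correctly.*

*Proof.* The case $r=1$ is clear. For $r\ge2$, round 2 reveals the size of each cell. It suffices to order every pair within a cell.

Let $r\ge3$. Marked cells are identified completely. In an unmarked cell the tags are distinct, and the $g$-values of a pair differ at the end of its window. This property ensures that the next window exists, and it is preserved in every round. The two identities therefore differ at or before the end of the last window.

If the check terms of the pair cancel, the prefixes before the window agree, and the bits in the window decide the order. Otherwise the BS sees two different prefixes of equal length, and these decide the order.

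Let $r=2$. Block $j_0$, which every device reveals, orders the subcells. Consider $x$ and $x'$ in a subcell that submitted records. Its tags are distinct. A check term determines its subcell through its prefix, and its sender through its tags and sign. Thus the term of $x$ for $\tau(x')$ can cancel only with the term of $x'$ for $\tau(x)$.

Let $j^*$ be the largest $j$ with $x^{(j)}=x'^{(j)}$. Both $j(x,\tau(x'))$ and $j(x',\tau(x))$ are at least $j^*$. Also, $j(x,\tau')+1\in W(x)$ whenever $j(x,\tau')<b$.

If the terms cancel, both indices equal $j^*$, and both records contain block $j^*+1$. Otherwise the BS sees both prefixes, and it extends each incomplete one by the next block from the record. It then knows both identities through block $j^*+1$. In either case, it can order the pair.

Each device finds itself in the result by its identity, or by its tag together with its cell or subcell. ∎

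**Lemma 8.** *W.h.p. every round of Section V-D satisfies the hypotheses of Lemma 6 with $H'=\mathcal O(Kb\log\nu)$. For $r=1$, one can take $H'=\mathcal O(K\nu)$.*

*Proof.* For each component, we give one or two prefix-free descriptions, distinguished by a flag bit. The length of the shortest description of a vector is then a length function.

*Round 1.* A component with $s$ identities takes $\mathcal O(1+s\nu)$ bits, and w.h.p. $s=\mathcal O(\log K)$ in all such components. This settles $r=1$. For $r\ge2$, w.h.p. only $\mathcal O(K/\nu)$ devices are sampled, so these components cost $\mathcal O(K)$ in total.

A table component with $s$ items can be described by a list of $\mathcal O(1+s\log Q)$ bits, or by a histogram of $\mathcal O(Q^2\log K)$ bits. The lists bound the total length, and the histograms bound the maximum.

*Cells.* W.h.p. there are $\mathcal O(K)$ cells, since each sampled identity creates at most $\nu+1$. A prefix shared by at least $\nu^2$ active devices contains no sampled device with probability at most $e^{-\nu}$. There are at most $K(\nu+1)$ such prefixes, and $\nu\ge\log K$. Hence w.h.p. every cell has fewer than $\nu^2$ active devices.

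Fix such a sample. Call a cell *good* if the following hold:

- The tags of its active devices are distinct.
- The hash $g$ is injective on the prefixes of their identities.
- None of their prefixes $x^{(j)}$ shares its $h$-value with a different prefix $x'^{(j)}$ of any active device.

By a union bound, a cell fails to be good with probability $\mathcal O(\nu^6/Q)=\mathcal O(\nu^{-2})$. By Markov's inequality, w.h.p. at most $K/\nu$ devices lie in cells that are not good.

*Later rounds.* Given the seed and the earlier broadcasts, the component of a cell with $s$ devices is determined by their identities. This description takes $\mathcal O(1+s\nu)=\mathcal O(\nu^3)$ bits. Over the cells that are not good, it costs $\mathcal O(K)$ in total.

Now consider a good cell. For $j\ge j_0$, the multiset $T_j(x)$ consists exactly of the tags of the devices with prefix $x^{(j)}$. Hence $W(x)$ consists of $j_0$ and the $1$-blocks in which $x$ first differs from another member of the cell. For $r\ge3$, the cell is not marked, and every window contains the first difference of its pair. For $r=2$, no identities are submitted, and $j(x,\tau(x'))=j^*$ for each pair in a subcell. In both cases, all check terms cancel.

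To describe the component, list the tags in the order of the identities, and the position of the first difference between each two consecutive identities. This takes $\mathcal O(1+s\log\nu)$ bits. It determines the first difference of every pair, and therefore everything except the digests.

At most $s$ digests belong to block $j_0$ in round 2. Every other digest of a round depends only on a child of a branching node in the trie whose letters are the blocks of that round. A tree with $s$ leaves has at most $2s$ such children, and the data already listed determine which devices share them. The description thus takes $\mathcal O(1+sb\log\nu)$ bits. Summing over the cells completes the proof. ∎

### E. Proof of Theorem 2

*Upper bound.* By Lemmas 6 to 8, the scheme succeeds w.h.p. in $\mathcal O(Kb\log\nu/\log K)$ slots, and in $\mathcal O(K)$ slots for $r=1$. Here $b=\mathcal O((\log K)^{1/r})$ and $\log\nu=\mathcal O(\log\log K)$.

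*Lower bound.* We may assume $M\le K^2$. Let $k=\lfloor K/2\rfloor$ and $q=\lfloor\log(N/K)\rfloor$, and reserve $k$ disjoint intervals of $2^{q+1}$ devices.

Alice and Bob hold $q$-bit numbers $u_1,\dots,u_k$ and $v_1,\dots,v_k$, respectively. In interval $j$, Alice simulates the device at offset $2u_j$, and Bob simulates the device at offset $2v_j+1$. The ranks of either party's devices determine all the comparisons $u_j>v_j$.

The parties simulate the $r$ frames with $r$ alternating messages. Put $\delta=K^{-3}$. Message $i$ contains the sender's summed inputs for frame $i$, rounded to multiples of $\delta$. If $i>1$, it also contains the outputs of frame $i-1$.

For each slot of frame $i$, the receiver adds its own inputs and Gaussian noise to obtain a value $\tilde Y$. With a fresh public $U$, uniform on $[0,1)$, it declares the output to be
$$\delta\big(\operatorname{round}(\tilde Y/\delta+U)-U\big).$$
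This output is specified by one integer. It differs from $\tilde Y$ by an independent variable that is uniform on $[-\delta/2,\delta/2]$.

Given the past, the law of the output is therefore a mixture of unit-variance Gaussians whose means are within $\delta$ of the correct mean. The whole simulation is within total variation $M\delta=o(1)$ of the true process.

Abort if a noise sample exceeds $K$ in magnitude, which has probability $o(1)$. Every transmitted integer is then bounded by a polynomial in $K$. The receiver of message $r$ knows all the outputs and computes the ranks of its own devices.

We have solved $k$ comparisons with $r$ messages, $\mathcal O(M\log K)$ bits and success probability at least $1-\varepsilon-o(1)$. Facts 2 and 3 give $M\log K=\Omega(Kq^{1/r})$, and $q=\Theta(\log K)$. ∎

## VII. Conclusion

Under conditions (1), we determined the acquisition time of cluster-based resource allocation, including its leading constant, on the Gaussian channel with BS feedback. Beyond the cost of detecting the clusters, each branching of the priority order costs $\log\log(d/K_I)$ bits. These bits can be collected at the rate $\frac12\log(1+KP)$. For a single cluster of polynomial size, one round saves at most a constant factor over identification, while two rounds save an unbounded factor.

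The results assume synchronization, equalized channels, an error-free downlink and an average rather than a peak power constraint. The decoders use exhaustive search within each batch, and we make no claim about their efficiency. The lower bounds do not cover device-to-device observations. Efficient decoding, and the removal of the factor $\log\log K$ in Theorem 2, remain open.
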